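# On Travel and Adaptation in Non-Stationary Multi-player Bandit Problems without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a team of players in a non-stationary multiarmed bandit (MAB) problem. The players cannot communicate, must not collide, and pay for every change of arm. They know neither the horizon nor the amount or type of non-stationarity. We design the Graded Sequencing of Exploration and Exploitation (GSEE) algorithm. With any prescribed probability below one, it never produces a collision. If the mean rewards have $\Upsilon$ breakpoints and otherwise drift by a total of $V$, then its expected regret and its expected number of moves are both at most
$$T^{o(1)}\big(\sqrt{(1+\Upsilon)T}+V^{1/3}T^{2/3}\big).$$
In abruptly-changing environments it attains the entire optimal tradeoff between regret and travel, up to a factor $T^{o(1)}$. The matching lower bounds hold even for a central controller that knows the amount of change.

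## I. Introduction

Robots that monitor a changing environment must keep checking which sites are worth occupying, and every check costs travel. If the robots cannot exchange messages, each must also infer from its own noisy measurements where the others will go. The multi-player MAB problem captures these demands.

In [1], Wei and Srivastava study one player in an environment with $O(T^\nu)$ breakpoints, or with drift $O(T^{-\kappa})$ per round. For known $\nu$ and $\kappa<4/3$, they obtain regret $O(T^{(1+\nu)/2}\ln T)$ under a gap assumption and $O(T^{1-\kappa/4}\ln T)$, respectively. Motivated by robot motion, they seek policies made of long blocks of exploration and exploitation, and they propose the extension to several players. In [2], they treat several players when $\nu$ is known, all means are separated by a fixed gap, and collisions are tolerated. They also note that their round-robin policy is expensive when switching has a cost.

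For one player, the minimax exponents are $(1+\nu)/2$ and $\max\{1-\kappa/3,1/2\}$ [3]–[5]. They can be attained without prior knowledge by running tests at random times and scales, and restarting when a test fails [6], [7].

Many multi-player algorithms signal through collisions [8]–[10]. In particular, Gan [10] obtains square-root regret against the best fixed set of arms for adversarial rewards. Bubeck and Budzinski [11] and Bubeck, Budzinski and Sellke [12] show that, in a stationary environment, players with a shared random seed can have regret $\tilde O(\sqrt T)$ without ever colliding. They do not bound travel; in [11], the players exchange roles every two rounds.

These methods do not combine directly. A restart is a discrete decision, and players with different data may take it at different times and then collide. A fixed timetable of exchanges does not help: we show that $\sqrt T$ moves force regret of order $\min\{T,\Upsilon\sqrt T\}$. The team must therefore learn, silently, how often to move.

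This paper makes three contributions. First, we design GSEE, in which starting, stopping and restarting are matters of degree. Second, we prove that it avoids collisions and attains the minimax exponents for regret plus travel, without knowledge of $\nu$, $\kappa$ or $T$ and without a gap assumption. To our knowledge, this is the first such guarantee for two or more players. Third, we prove matching lower bounds for centralized policies.

The tree of compatible assignments, its random thresholds and its depth-dependent margins are adapted from [11], [12]. Random multiscale tests come from [6], [7]. The new ingredient is a continuous restart mechanism, nested so that fine changes are handled only by the players they concern.

Section II states the problem, and Section III describes GSEE. Section IV analyzes it, Section V gives the lower bounds, and Section VI concludes.

## II. Background & Problem Description

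### A. The multi-player MAB problem with travel

There are $N$ arms and $M<N$ players. In round $t$, arm $j$ has reward $X_j(t)\in[0,1]$ with mean $\mu_j(t)$. The reward vectors are independent across rounds, and their laws are fixed in advance.

Player $p$ selects an arm $j^p_t$. If it is alone there, it receives and observes the reward. Colliding players receive nothing, and we make no assumption about what they observe. The players know $M$, $N$ and their own indices. They share only a clock and a random seed that is independent of the rewards.

The *regret* $R(T)$ is the sum over $t\le T$ of the $M$ largest means, minus the expected reward of the team. The *travel* is
$$B(T)=\mathbb E\sum_{p=1}^M\sum_{t=2}^T\mathbf 1\{j^p_t\ne j^p_{t-1}\}.$$
Each move has a known cost $\tau\in\mathbb N$.

### B. Non-stationary environments

For $\delta\ge0$, let $J_T(\delta)$ be the least number of intervals that partition $\{1,\dots,T\}$ so that every $\mu_j$ varies by at most $\delta$ on each interval.

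Suppose that there are $\Upsilon$ breakpoints, and that $\max_j|\mu_j(t+1)-\mu_j(t)|$ sums to at most $V$ over the other rounds. Cutting greedily gives
$$J_T(\delta)\le1+\Upsilon+V/\delta\qquad(\delta>0).\tag{1}$$
The ***abruptly-changing environment*** of [1] has $\Upsilon\in O(T^\nu)$ and $V=0$. The ***slowly-varying environment*** has $\Upsilon=0$ and drift at most $\epsilon_T\in O(T^{-\kappa})$ per round, so $V\le T\epsilon_T$.

## III. The GSEE Algorithm

We describe the algorithm for $\tau=1$. For larger $\tau$, it treats $\tau$ consecutive rounds as one and averages their rewards.

Fix $\eta\in(0,1)$ and a sufficiently large even integer $c=c(N,\eta)$. The algorithm starts afresh in each epoch $S=2,3,\dots$. Epoch $S$ has $H$ rounds, where
$$D=S^2,\quad \Lambda=2^{cS^3},\quad H=\Lambda^D,\quad Z=\sqrt\Lambda,\quad w_s=\Lambda^{-sS},\quad \theta_k=\Lambda^{1-k/2}.$$
For large $c$, every factor of the form $\mathrm{poly}(N)\,2^{O(S^3)}$ below is at most $\Lambda^{1/8}$. We write $\langle x\rangle=\min\{1,\max\{0,x\}\}$. Empty maxima are $0$ and empty minima are $1$.

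### A. The assignment tree

For $s=1,\dots,S$, the seed provides a grid $\Gamma_s=w_s(\mathbb Z+\xi_s)$, with the $\xi_s$ independent and uniform on $[0,1)$. Its *cells* are the half-open intervals between consecutive points.

Each node $u$ of the tree has a set $A_u$ of accepted arms and a set $U_u$ of undecided arms. It also has an injective assignment $a_u$ of players to $A_u\cup U_u$ that covers $A_u$. At the root, all arms are undecided.

A node $u$ of depth $s<S$ has one child $v$ for each choice of cells $C_j(v)$ of $\Gamma_{s+1}$, $j\in U_u$, that meet $[0,1]$. If $U_u$ is empty, its only child is a copy of $u$. Otherwise, let $C^\circ$ be the $(M-|A_u|+1)$-th highest chosen cell, counted with multiplicity.

- The set $A_v$ consists of $A_u$ and the arms whose cells lie above $C^\circ$.
- The set $U_v$ consists of the arms with cell $C^\circ$ if $|A_v|<M$, and is empty otherwise.
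- The assignment $a_v$ is chosen by a fixed rule so that any arm used by both $a_u$ and $a_v$ has the same player in both. We call such assignments *compatible*.

If $U_u$ is nonempty, it contains an arm that $a_u$ does not use.

Player $p$ is *free* at $u$ if $a_u(p)\in U_u$. For each $u$ of depth less than $S$, each free $p$ and each $j\in U_u$, attach to $u$ a path of two extra vertices, the *detour* $(u,p,j)$. At its first vertex, any other player holding $j$ moves to an unused arm of $U_u$. At its second vertex, $p$ moves to $j$. The words "node" and "child" exclude detours, while "vertex" includes them.

Adjacent vertices have compatible assignments. A player that is not free at $u$ has the same arm in the whole subtree of $u$.

### B. Blocks, measurements and audits

A *block* of level $k\in\{0,\dots,D\}$ is one of the consecutive intervals of length $\Lambda^k$ that tile the epoch. For a block $I$, let $t_I$ be its first round and $k(I)$ its level. Let $I^-$ be its first sub-block of level $k(I)-1$, and set $I^+=I\setminus I^-$. The *prefixes* of $I$ are $I^-,(I^-)^-,\dots$.

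*Layer* $s\in\{0,\dots,S-1\}$ chooses among the children of nodes of depth $s$. Its *windows* are the blocks of level $sS$, which have length $1/w_s$. Its *frames* are the blocks of level $sS+1$, and its *long blocks* are those of higher level. Frames and long blocks together are the *$s$-blocks*.

In each frame, the first $DZMN\le\Lambda/(2S)$ windows are *slots*, labeled by
$$(k,z,i,j)\in\{1,\dots,D\}\times\{1,\dots,Z\}\times\mathbb Z_M\times\{1,\dots,N\}.$$
A round of a slot is *reserved* if it lies in no slot of a layer $s'<s$. At least half the rounds of each slot are reserved.

For each long block $I$ and each $j,z$, the seed provides an independent uniform shift $\zeta\in\mathbb Z_M$. The slots in $I^+$ labeled $(k(I),z,p+\zeta,j)$ *belong to* $(I,p,j)$. Player $p$ averages its observations over their reserved rounds and rounds the result down to a multiple of $1/H$. This gives one *estimate* for each $z$. Let $F_{I,j}$ be the empirical distribution of these $Z$ estimates, and let $y_{I,j}$ be its lower median.

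The discord between two long blocks is
$$\chi_j(I',I'')=\sup_x\Big\langle 8\min\big\{F_{I',j}\big((-\infty,x-\theta_{k(I')})\big),\ F_{I'',j}\big((x+\theta_{k(I'')},\infty)\big)\big\}\Big\rangle .$$
It equals $1$ whenever $y_{I'',j}-y_{I',j}>\theta_{k(I')}+\theta_{k(I'')}$.

Each long block $I$ *audits* each long block $I'\subsetneq I$ with probability $\sqrt{|I'|/|I|}$, using independent coins from the seed. We say that $I$ *calls* its long prefixes and the blocks that it audits. Different layers use independent shifts and coins.

### C. Grades

Fix a player and a node $u$ of depth $s<S$. All quantities below depend on both, and all blocks are $s$-blocks.

**Evidence.** The grade $G(I,v)$ measures how firmly the prefixes of $I$ certify the child $v$. The grade $q(I,t)$ measures trust in $I$, and $h(I,t)$ measures its demand for new measurements. An omitted $t$ means the last round of the block. Measurements are weighted by
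$$\alpha(I)=\langle6h(I)-1\rangle,\qquad\omega(I)=\langle6h(I)-2\rangle .$$

For a frame, set $G=0$, $q=1$ and $h=0$. For a long block of level $k$, set $q=h=0$ on $I^-$. For $t\in I^+$, set
$$G(I,v)=\max\Big\{\langle2G(I^-,v)\rangle,\ \min\big\{\omega(I^-),\min_{j\in U_u}\langle4F_{I^-,j}(\hat C_j(v))-2\rangle\big\}\Big\},\tag{2}$$
$$q(I,t)=\min\Big\{\langle2q(I^-)-1\rangle,\ 1-\max_{I',I'',j}\min\{\alpha(I'),\alpha(I''),\chi_j(I',I'')\}\Big\},\tag{3}$$
$$h(I,t)=\min\{q(I,t),\ 1-\max_vG(I,v)\}.\tag{4}$$
Here $\hat C_j(v)$ consists of the points of $C_j(v)$ farther than $5\theta_{k-1}$ from $\Gamma_{s+1}$. The second term of (2) is $0$ if $I^-$ is a frame. In (3), $j$ ranges over $U_u$, and $I',I''$ range over the blocks called by $I$ that end before $t$, with $I'=I''$ allowed.

**Scheduling.** The node receives a signal $e(u,t)\in[0,1]$ from its parent, with $e=1$ at the root. Let $\varphi_k(x)=\langle1+2k-12D(1-x)\rangle$. For a block $I$ of level $k$ and $t\in I$, set
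$$n(I)=\Big\langle2-\max_{I'\supsetneq I}2^{k(I')-k}\,\ell(I',t_I)\Big\rangle,\tag{5}$$
$$m(I,t)=\min\Big\{n(I),\min_{t_I\le t'\le t}\varphi_k(e(u,t'))\Big\},\tag{6}$$
$$\ell(I,t)=\min\{\langle2m(I,t)-1\rangle,\ q(I,t)\},\tag{7}$$
$$\rho(I,t)=\max\Big\{m(I,t),\max_{I'\text{ calls }I}\langle2\rho(I',t)\rangle\Big\}.\tag{8}$$
The grade $\ell$ is the authority of a block over exploitation. As larger blocks lose authority, the need $n$ for smaller blocks rises, which is a gradual restart. The grade $\rho$ says how fully a block is executed, either because it is needed or because it is called.

### D. Arm selection

Start with the zero vector $\pi_u$ on the children of $u$. For the blocks $I\ni t$, from largest to smallest, put
$$\sigma_I(v)=\min\{\langle2^{k(I)}\ell(I,t)\rangle,G(I,v)\},\qquad \pi_u\leftarrow(1-\max_v\sigma_I(v))\,\pi_u+\sigma_I.\tag{9}$$
The children receive the signal $e(v,t)=e(u,t)\pi_u(v)$.

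Suppose that $t$ lies in a slot of layer $s$ belonging to $(I,p',j)$, where $p'$ is free at $u$ and $j\in U_u$. Then put
$$\beta_u=\min\{\langle2\rho(I,t)-1\rangle,\langle6h(I,t)\rangle\}.$$
Otherwise put $\beta_u=0$.

Set $W(\text{root})=1$ and $W(v)=W(u)(1-\beta_u)\pi_u(v)$ for the children of $u$. Both vertices of the detour $(u,p',j)$ receive weight $W(u)\beta_u$, and the other detours at $u$ receive $0$. A vertex $x$ of depth $|x|$ *passes* if
$$W(x)\ge\tfrac12+(|x|+1)\lambda,\qquad\lambda=\tfrac1{4S+8}.\tag{10}$$
All these thresholds are at most $3/4$.

> **Algorithm 1: GSEE, for player $p$ in round $t$**
> 1. Start at the root.
> 2. At a node of depth less than $S$ where $p$ is free, compute the weights of its children and detours.
> 3. Descend through passing vertices, repeating step 2. Stop when no next vertex passes, or at a node where $p$ is not free.
> 4. Play the arm assigned to $p$ at the final vertex.

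## IV. Analysis of the GSEE Algorithm

**Theorem 1 (*GSEE in non-stationary environments*).** *There is a constant $C=C(N,\eta)$ such that the following holds in every environment. With probability at least $1-\eta$, no collision ever occurs. Moreover, for all $T\ge\tau$ and $\delta\ge0$,*
$$R(T)+\tau B(T)\le C\,e^{C(\ln T)^{4/5}}\Big(\sqrt{\tau J_T(\delta)\,T}+\delta T\Big).$$

Using (1) with $\delta=(V/T)^{1/3}$, or taking $\delta=0$ when $V=0$, gives the following.

**Corollary 1 (*Abrupt and slow changes*).** *For $\tau=1$,*
$$R(T)+B(T)\le T^{o(1)}\big(\sqrt{(1+\Upsilon)T}+V^{1/3}T^{2/3}\big).$$
*This is $T^{(1+\nu)/2+o(1)}$ in the abruptly-changing environment and $T^{\max\{1-\kappa/3,\,1/2\}+o(1)}$ in the slowly-varying environment.*

Until Section IV-E, we fix one epoch and take $\tau=1$. We study the *ideal run*. In it, every estimate for arm $j$ is computed from the rewards $X_j(t)$ in the prescribed rounds, wherever the player actually was. Each player computes all grades and occupies its deepest passing vertex. Lemma 3 will show that the actual players select the same arms.

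### A. Accuracy of the evidence

Let $\gamma=\Lambda^{-1/8}$, and let $\mathcal E$ be the event that the following hold in every layer.

- **(E1)** Each estimate from a block of level $k$ is within $\theta_k/2$ of the average of $\mu_j$ over the rounds it uses.
- **(E2)** For all $I$ and $j$, the distributions $F_{I,j}$ of any two players differ by at most $\gamma$ on every interval.

By Hoeffding's inequality [13], an average of $n$ independent $[0,1]$-valued variables deviates from its mean by more than $x$ with probability at most $2e^{-2nx^2}$.

An estimate of level $k$ uses at least $\Lambda^{k-1}/4$ rounds, and its rounding error is at most $\theta_k/4$. So it violates (E1) with probability at most $2e^{-\Lambda/32}$.

The $Z$ estimates forming $F_{I,j}$ are independent. Because of the shifts, their laws are the same for all players, however the environment varies. At each of the $H+1$ possible values, the empirical distribution function deviates from its common mean by more than $\gamma/4$ with probability at most $2e^{-\Lambda^{1/4}/8}$.

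A union bound over at most $H^3$ events gives $\mathbb P(\mathcal E^c)\le\eta/H$ for large $c$. The event $\mathcal E$ depends only on the rewards and the shifts.

Call a block of level $k$ *calm* if every mean varies by at most $\theta_k/2$ on it. Sub-blocks of calm blocks are calm. On $\mathcal E$, if $I$ is calm and $I'\subseteq I$, then
$$\text{every estimate in }F_{I',j}\text{ is within }\theta_{k(I')}\text{ of }\mu_j(t),\text{ for all }t\in I.\tag{11}$$

**Lemma 1 (*Certificates*).** *Let $u$ have depth $s$, and let $I$ be a long block of level $k$.*

*(i) If $G(I,v)>0$, then $I$ has a prefix $I^\circ$ with $\alpha(I^\circ)=1$ such that each $y_{I^\circ,j}$, $j\in U_u$, lies in $C_j(v)$ and is farther than $5\theta_{k(I^\circ)}$ from $\Gamma_{s+1}$.*

*(ii) If $q(I,t)>0$, then $G(I,v)>0$ for at most one $v$.*

*(iii) If $q(I,t)>0$, $\max_vG(I,v)<1$ and $I^-$ is long, then some $y_{I^-,j}$ is within $7\theta_{k-1}$ of $\Gamma_{s+1}$.*

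*(iv) On $\mathcal E$, if $I$ is calm, then $q(I,\cdot)=1$ on $I^+$. If also $G(I,v)>0$, then for all $t\in I$ and $j\in U_u$, the mean $\mu_j(t)$ lies in $C_j(v)$ and is farther than $4\theta_{k-1}$ from $\Gamma_{s+1}$.*

*Proof.* (i) Unwinding (2) gives a prefix with $\omega>0$, hence $\alpha=1$, whose distributions put mass above $1/2$ on the shrunken cells. These cells therefore contain the medians.

(ii) Two different children give different cells to some arm. By (i), two prefixes with $\alpha=1$ then have discord $1$, so $q(I,t)=0$.

(iii) Equations (2) and (3) give $\max_vG(I^-,v)<1/2$ and $q(I^-)>1/2$. Hence $\alpha(I^-)=\omega(I^-)=1$, and (3) gives $\chi_j(I^-,I^-)<1$ for $j\in U_u$.

Write $y=y_{I^-,j}$ and $\theta=\theta_{k-1}$. Letting $x\downarrow y+\theta$ in the definition of $\chi_j$ shows that $F_{I^-,j}$ has mass at most $1/8$ above $y+2\theta$. Likewise it has mass at most $1/8$ below $y-2\theta$. If all medians were farther than $7\theta$ from the grid, the child given by their cells would have $G=1$.

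(iv) By (11), all discords inside $I$ vanish, so $q=1$ by induction on the level. The second claim follows from (i) and (11). ∎

By (ii), each $\sigma_I$ has at most one nonzero entry, so $\pi_u$ has mass at most $1$. Thus the signals $e(u,t)$ at any one depth sum to at most $1$. The vertices with $W>1/2$ form a path from the root, and the passing vertices form an initial part of it.

The definitions also show that $\rho(I,\cdot)$ is nonincreasing on $I$, and that $q$, $h$ and $\ell$ are nonincreasing on $I^+$. Since $\varphi_k$ vanishes on $[0,3/4]$,
$$\rho(I,t)>0\ \Longrightarrow\ e(u,t')>\tfrac34\quad\text{for all }t_I\le t'\le t.\tag{12}$$
In particular, each $s$-block has positive $\rho$ for at most one node of depth $s$.

### B. Absence of collisions

**Lemma 2 (*Agreement*).** *On $\mathcal E$, the ideal run has no collision.*

*Proof.* We bound the differences between the grades of two players. Maxima, minima and clipping do not increase differences. By (E2) and induction on the level in (2)–(4), the grades $G,q,h$ differ by at most $8^D\gamma$.

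Suppose that the signals at depth $s$ differ by at most $d_s$, and let $b=\max\{8^D\gamma,12Dd_s\}$. Downward induction on $k$ in (5)–(8) shows that, at level $k$, the grades $n,m,\rho$ differ by at most $4^{D-k}b$, and $\ell$ by at most twice that. Here we use $2\cdot2^{i}\le4^{i}$ for $i\ge1$.

Hence $\sigma_I$, $\pi_u$ and $\beta_u$ differ by $2^{O(D)}b$, and $d_{s+1}\le2^{O(D)}(d_s+\gamma)$. Since $d_0=0$, all weights $W$ differ by at most $2^{O(DS)}\gamma\le\lambda$.

Let the players occupy $x$ and $x'$. If $x$ is not the root, the second player gives it weight at least $\frac12+|x|\lambda$. So $x$ and $x'$ lie on a common path from the root, and the parent of $x$ passes for the second player. The same holds with the players exchanged. Thus $x$ and $x'$ are equal or adjacent, and compatibility gives the players different arms. ∎

**Lemma 3 (*Only collected data matter*).** *On $\mathcal E$, the actual and ideal runs select the same arms.*

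*Proof.* Assume this before round $t$. By Lemma 2, there has been no collision. Fix a player $p$ and a node $u$ where $p$ is free. Call a finished block *complete* if its ideal $\rho$ was $1$ throughout. By (8), blocks called by a complete block are complete.

Suppose that $I$ is complete and has ideal $\alpha(I)>0$. Then $h(I,\cdot)>1/6$ on $I^+$, so $\beta_u=1$ in every slot belonging to $(I,p,j)$ with $j\in U_u$. In a reserved round of such a slot, $\beta$ vanishes at all proper ancestors of $u$. By (12), $W(u)=e(u,\cdot)>3/4$ there. The end of the detour therefore passes, and $p$ plays $j$. Hence the actual and ideal $F_{I,j}$ agree.

In (2) and (3), a distribution $F_{I,j}$ enters only through a minimum with $\alpha(I)$ or with $\omega(I)\le\alpha(I)$. By induction on the level, complete blocks have the same $G,q,h$ in both runs.

If a block has ideal $\rho(I,t')>1/2$ at some $t'\le t$, then all blocks that it calls and that end before $t'$ are complete. Its evidence grades at $t'$ therefore agree too. If $\rho(I,t')\le1/2$, those grades have no effect on $\ell$, $\sigma_I$ or $\beta_u$.

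Now induct down the tree and, at each node, from larger blocks to smaller ones. This shows that $e,n,m,\rho,\ell,\pi_u,\beta_u$ agree up to round $t$ at every node where $p$ is free. The actual descent thus follows the ideal one until it ends or reaches a node where $p$ is not free. Below such a node, the arm of $p$ is constant. ∎

### C. The number of restarts

From now on, fix a player and work on $\mathcal E$. Let $K\ge1$ bound the number of blocks of any one level that are not calm. Put
$$V_s=\sum_{|u|=s}\sum_t|e(u,t)-e(u,t-1)|,\qquad K_s=K+12DV_s,$$
where $t-1$ and $t$ range over consecutive rounds of the epoch.

An $s$-block is *steady* if it is calm and every signal of depth $s$ varies by at most $1/(12D)$ on it. Each level has at most $K_s$ unsteady blocks. The maximal steady $s$-blocks are the *pieces* of layer $s$. Each level has at most $\Lambda K_s$ pieces.

Call a block *main* if $m(I,t_I)>0$, and *active* if $\rho(I,t_I)>0$, for some node of depth $s$.

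**Lemma 4 (*Counting blocks*).**

*(i) Layer $s$ has at most $3D^3\Lambda K_s$ main blocks, and each piece contains at most $3D^3\Lambda$ of them.*

*(ii) $K_s\le\Lambda^{2s}K$ for $0\le s\le S$.*

*(iii) Condition on everything except the audit coins of layer $s$. For each piece $Q$ and level $k$, the expected sum of $\sqrt{|I|}$ over active blocks $I\subseteq Q$ of level $k$ is at most $\Lambda^2\sqrt{|Q|}$.*

*Proof.* (i) Let $I$ be main for $u$, of level $k<D$, and let $P\supset I$ have level $k+1$. If $I=P^-$, then $n(P)\ge n(I)$ and $\varphi_{k+1}\ge\varphi_k$, so $P$ is main too.

Suppose that $I\ne P^-$ and that $P$ is steady. We have $\varphi_k(e(u,t_I))>0$. Hence, on every steady $I'\supseteq P$, we have $\varphi_{k(I')}(e(u,\cdot))=1$. By Lemma 1(iv), $\ell(I',\cdot)$ is then constant on $I'^+$, equal to $\langle2n(I')-1\rangle$.

If $n(P)=1$, this gives $\ell(P,t_I)=1$ and $n(I)=0$, a contradiction. So $n(P)<1$ and $n(I)>0$. By (5), some $I'\supsetneq P$ satisfies
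$$\ell(I',t_P)>2^{k+1-k(I')}>\ell(I',t_I).$$
This $I'$ must be unsteady. It determines $u$ by (12). By monotonicity, the pair $(I',k)$ then determines $P$.

Counting also the unsteady choices of $P$, each level has at most $(D+1)\Lambda K_s$ main blocks that are not first sub-blocks. At most $D\Lambda$ of them lie strictly inside a given piece, since $I'$ must contain that piece. Adding the epoch, or the piece, and all prefixes gives the two bounds.

(ii) The vector $\sigma_I$ vanishes unless $I$ is main. For a main block, it has at most one nonzero coordinate, which rises once and then decreases. Its total variation is at most $2$.

One update in (9) increases the $\ell_1$ difference between two values of $\pi_u$ by at most twice the $\ell_1$ difference of the $\sigma$'s. Therefore $V_{s+1}\le V_s+12D^3\Lambda K_s$, and so $K_{s+1}\le\Lambda^2K_s$. Finally, $V_0=0$.

(iii) Denote the expected sum by $x_k$. An active block is main or is called by an active block $I'$. Whether $I'$ is active does not depend on the coins of $I'$.

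Consider the blocks of level $k$ inside $Q$ that $I'$ calls. Their expected sum of $\sqrt{|I|}$ is at most $2\sqrt{\min\{|I'|,|Q|\}}$, with one half for the prefix and the other for the audits. At most $D$ blocks strictly contain $Q$, so
$$x_k\le(3D^3\Lambda+2D)\sqrt{|Q|}+2\sum_{k<k'\le k(Q)}x_{k'} .$$
Thus $x_k\le3^D(3D^3\Lambda+2D)\sqrt{|Q|}\le\Lambda^2\sqrt{|Q|}$. ∎

### D. The time spent undecided or mistaken

For a node $u$, let $v_t(u)$ be the child whose cells contain the means $\mu_j(t)$, $j\in U_u$. Starting from the root, this defines the *true path* $u_0(t),\dots,u_S(t)$.

A round $t$ is *bad in layer $s$* if its frame is unsteady, or if some node $u$ of depth $s$ and some $s$-block $I\ni t$ satisfy
$$\rho(I,t)>\tfrac12,\qquad q(I,t)>0,\qquad G(I,v_t(u))<1.\tag{13}$$

**Lemma 5 (*Following the true path*).** *If $t$ is not bad in layers $0,\dots,s-1$, then $e(u_s(t),t)=W(u_s(t))=1$.*

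*Proof.* Assume the conclusion for $u=u_s(t)$, and suppose that $t$ is not bad in layer $s$. Let $I_0$ be its frame.

The frame is steady, so $e(u,\cdot)\ge1-1/(12D)$ on it. There $\varphi_k(e(u,\cdot))=1$ for all $k\ge1$. Hence $m(I_0,t)=n(I_0)$, and $\ell(I,\cdot)$ is constant on $I_0$ for every $I\supsetneq I_0$.

The frame has $q=1$ and $G=0$ but does not satisfy (13), so $n(I_0)\le1/2$. By (5), some $I\ni t$ has $2^{k(I)}\ell(I,t)\ge1$.

Every block with $\ell>0$ has $\rho>1/2$ and $q>0$, and therefore has $G(\cdot,v_t(u))=1$. Lemma 1(ii) and (9) now give $\pi_u(v_t(u))=1$. Every block with $\rho>1/2$ has $h=0$, so $\beta_u=0$. ∎

**Lemma 6 (*Bad frames*).** *Let $L_s$ be the total length of the frames of layer $s$ that contain a round bad in that layer. Then*
$$w_s\,\mathbb E[L_s\mathbf 1_{\mathcal E}]\le\Lambda^{2S+6}\sqrt{KH}.$$

*Proof.* Condition on the rewards, the shifts, the grids $\Gamma_1,\dots,\Gamma_s$ and the coins of earlier layers. This fixes the pieces, the unsteady blocks and all medians. By (12), it also fixes the only node for which each block can be active.

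Write $\Gamma=\Gamma_{s+1}$ and $w=w_{s+1}$. Any fixed point is within $x$ of $\Gamma$ with probability at most $2x/w$. We also use
$$\Lambda^{k/2}\theta_{k-1}=\Lambda^{3/2},\qquad \theta_{k-1}\ge w\ \text{ for }k\le sS+2.\tag{14}$$
We cover the bad rounds by $s$-blocks, in four cases.

***Unsteady frames.*** There are at most $\min\{K_s,H\}$ of these, so their total length is at most $\Lambda\sqrt{K_sH}/w$. In the remaining cases, $t$ lies in a piece $Q$, and (13) holds for a block $I$ of level $k$.

***Steady $I$.*** Then $I\subseteq Q$ is active, and $\max_vG(I,v)<1$ by Lemma 1(iv). Some $\mu_j(t_Q)$ is within $8\theta_{k-1}$ of $\Gamma$. This follows from Lemma 1(iii) and (11), or from (14) if $k\le sS+2$.

This event has probability at most $16N\theta_{k-1}/w$, and Lemma 4(iii) holds for every value of $\Gamma$. So the expected total length of these blocks in $Q$ is at most
$$\sum_k\Lambda^{k/2}\cdot\Lambda^2\sqrt{|Q|}\cdot\frac{16N\theta_{k-1}}{w}\le\frac{\Lambda^4\sqrt{|Q|}}{w}.$$

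***Unsteady $I$ with $\max_vG(I,v)<1$.*** By Lemma 1(iii) or (14), this case has probability at most $14N\theta_{k-1}/w$. Charging all of $I$ costs at most $\Lambda^2\sqrt{|I|}/w$ in expectation.

***Unsteady $I$ with $G(I,v)=1$ for some $v\ne v_t(u)$.*** Take the prefix $I^\circ$ from Lemma 1(i) and an arm $j\in U_u$ with $\mu_j(t)\notin C_j(v)$. Put $\Delta=|y_{I^\circ,j}-\mu_j(t)|$. A grid point lies between these two numbers. Both are therefore within $\Delta$ of $\Gamma$, and $\Delta>5\theta_{k(I^\circ)}$.

If $Q$ is a frame or $\Delta<4\theta_{k(Q)}$, then $\mu_j(t_Q)$ is within $5\theta_{k(Q)}$ of $\Gamma$. Charging all of $Q$ whenever some arm has this property costs at most $10N\Lambda\sqrt{|Q|}/w$ in expectation.

Otherwise, let $i\ge sS+2$ be least with $4\theta_i\le\Delta$. Then $i\le k(Q)$, so the block $I'\ni t$ of level $i$ is calm and lies in $I^+$. By minimality or by (14), both $y_{I^\circ,j}$ and $\mu_j(t)$ are within $4\theta_{i-1}$ of $\Gamma$.

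Lemma 1(iv) now gives $G(I',\cdot)=0$ and $q(I')=1$, so $\alpha(I')=1$. By (11),
$$|y_{I^\circ,j}-y_{I',j}|\ge\Delta-\theta_i>\theta_{k(I^\circ)}+\theta_i .$$
Thus $I'$ is *fatal* for $I$: it has $\alpha=1$ and, in one order, discord $1$ with a prefix of $I$ that has $\alpha=1$.

Which blocks are fatal does not depend on the coins of $I$. Once an audited fatal block ends, $q(I,\cdot)=0$. So $I'$ comes no later than the first audited fatal block of level $i$ in $I^+$. Given $\Gamma$, the expected number of fatal blocks up to that point is at most $\Lambda^{(k-i)/2}$. Their expected length is at most $\Lambda^{i/2}\sqrt{|I|}$.

Level $i$ arises only if one of the at most $DN$ medians from prefixes of $I$ is within $4\theta_{i-1}$ of $\Gamma$. The expected charge for $I$ is therefore at most
$$\sum_i\Lambda^{i/2}\sqrt{|I|}\cdot\frac{8DN\theta_{i-1}}{w}\le\frac{\Lambda^2\sqrt{|I|}}{w}.$$

Finally, the Cauchy–Schwarz inequality at each level gives
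$$\sum_{I\text{ unsteady}}\sqrt{|I|}\le D\sqrt{K_sH},\qquad\sum_Q\sqrt{|Q|}\le D\sqrt{\Lambda K_sH}.$$
The conditional expectation of $L_s$ is thus at most $\Lambda^6\sqrt{K_sH}/w$. Since $w_s/w=\Lambda^S$, Lemma 4(ii) completes the proof. ∎

### E. Proof of Theorem 1

***Regret in an epoch.*** Let $s$ be the first layer in which round $t$ is bad for some player, with $s=S$ if there is none. By Lemma 5, all players are in the subtree of $u=u_s(t)$. By Lemma 2, they occupy $A_u$ and $M-|A_u|$ distinct arms of $U_u$.

Some optimal set has the same form, and the means in $U_u$ differ by at most $w_s$. The round therefore has regret at most $Mw_s$. On $\mathcal E$, the regret of the epoch is at most
$$M\sum_p\sum_{s<S}w_sL^p_s+M .$$

***Travel in an epoch.*** Fix a player. Let $s$ be the first layer in which $t-1$ or $t$ is bad, again with $s=S$ if there is none. If $u_s(t-1)\ne u_s(t)$, then by Lemma 5 this pair of rounds contributes $2$ to $V_s$.

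Suppose instead that both nodes equal $u$, so that $e(u,\cdot)=W(u)=1$ in both rounds. If $s=S$, the player does not move. If $s<S$ and both rounds lie in the same window of layer $s$, they share a window in every later layer. Then all grades in the subtree of $u$ are unchanged, and again the player does not move.

The remaining moves occur at boundaries of windows in the frames counted by $L_s$. So the player moves at most
$$\sum_{s\le S}V_s+2\sum_{s<S}w_sL_s$$
times. Here $V_s\le\min\{K_s,2H\}\le2\Lambda^S\sqrt{KH}$.

The event $\mathcal E^c$ and the move into the epoch cost at most $3M$ in expectation. By Lemmas 3 and 6, the expected regret plus travel of the epoch is at most
$$\Lambda^{2S+7}\sqrt{KH}.\tag{15}$$

***Summing over epochs.*** The algorithm starts afresh in each epoch. The probability of any collision is therefore at most $\sum_{S\ge2}\eta\,2^{-cS^5}\le\eta$.

Fix $T$ and $\delta$, and write $J=J_T(\delta)$. Freeze the means after round $T$, which does not affect play up to $T$.

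If $\theta_k/2\ge\delta$, at most $J-1$ blocks of level $k$ are not calm. Otherwise $\Lambda^k\ge\delta^{-2}$, and at most $\delta^2T+1$ blocks of that level meet $\{1,\dots,T\}$. We may thus take $K=J+\delta^2T+1$ in every epoch.

If $T$ lies in epoch $S$, then $S\le2+(\log_2T)^{1/5}$ and $H\le2^{5cS^4}T$. Also $\Lambda^{2S+7}=2^{O(cS^4)}$. Summing (15) proves the theorem for $\tau=1$.

***General $\tau$.*** The merged problem has at most $2T/\tau$ rounds. They can be partitioned into at most $2J$ intervals of variation at most $\delta$, by isolating each merged round that straddles a cut. Regret in the merged problem is multiplied by $\tau$, and the number of moves is unchanged.

The original benchmark exceeds the merged one by at most
$$2M\delta T+M\min\{2T,\tau J\}\le2M\big(\delta T+\sqrt{\tau JT}\big).$$
Enlarging $C$ completes the proof. ∎

## V. Lower Bounds on Regret and Travel

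The next result uses the standard two-point method and the hidden-interval argument of [3].

**Theorem 2 (*Centralized lower bounds*).** *There is an absolute constant $c_0>0$ such that the following hold for every centralized policy.*

*(i) Let $2\le\Upsilon\le T$ and $\bar B>0$. If $B(T)\le\bar B$ in every environment with at most $\Upsilon$ breakpoints and no drift, then in one such environment*
$$R(T)\ge c_0\big(\sqrt{\Upsilon T}+\min\{T,\Upsilon T/\bar B\}\big).$$

*(ii) For $0<\epsilon\le1$, some environment with drift at most $\epsilon$ per round has $R(T)\ge c_0(\sqrt T+T\epsilon^{1/3})$.*

*Proof.* Arms $1,\dots,M-1$ always pay $1$, and arms beyond $M+1$ always pay $0$.

***Statistical bounds.*** Let arms $M$ and $M+1$ be Bernoulli with means $1/2$ and $1/2\pm f(t)$. Draw an independent fair sign for each segment of $n$ rounds, and take $0<f\le1/(8\sqrt n)$.

The Kullback–Leibler divergence between the two signs over a segment is at most $4/15$. By Pinsker's inequality, the policy misses the optimal set in each round with probability at least $1/4$. Its average regret is thus at least $\frac14\sum_tf(t)$.

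Taking $f=1/(8\sqrt n)$ gives $\Omega(\sqrt{\Upsilon T})$ for $n=\lceil T/\Upsilon\rceil$. For $n=T$, it gives $\Omega(\sqrt T)$ with no change at all.

For (ii), take $n=\lceil\epsilon^{-2/3}\rceil$ and $f=\frac\epsilon{32}\min\{i,n+1-i\}$ in the $i$-th round of each segment. This gives $\Omega(T\epsilon^{1/3})$ if $n\le T$. Otherwise $T\epsilon^{1/3}\le\sqrt T$.

***Travel bound.*** Let arm $M$ pay $1/2$, and let arm $M+1$ pay $0$ by default. Put
$$L=\lfloor\Upsilon/2\rfloor,\qquad b=\lceil8\bar B/L\rceil,\qquad n=\lfloor T/(Lb)\rfloor .$$
If $n=0$, then $\bar B>T/16$, and the statistical bound suffices.

Otherwise, form $L$ segments, each consisting of $b$ intervals of length $n$. We fix the rewards one segment at a time, by examining the policy under the default rewards in the next segment.

If it makes more than $2\bar B/L$ moves there in expectation, keep the default. This happens in at most $L/2$ segments. In any other segment, at most $b/4$ intervals contain a move in expectation, and there are two possibilities.

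- Some interval contains no visit to arm $M+1$ with probability at least $1/2$. Let that arm pay $1$ on this interval. The probability of no visit is unchanged, so the regret is at least $n/4$.
- Every interval contains a visit with probability above $1/2$. Keep the default. In expectation, the arm is occupied throughout at least $b/4$ intervals, so the regret is at least $n/8$.

The resulting environment has at most $2L\le\Upsilon$ breakpoints. Its regret is at least $Ln/16\ge T/(32b)$, which is $\Omega(\min\{T,\Upsilon T/\bar B\})$. ∎

**Remark 1 (*The regret–travel tradeoff*).** With $\Upsilon\ge2$ breakpoints, no drift and $1\le\tau\le T/\Upsilon$, Theorem 1 gives
$$R(T)\le T^{o(1)}\sqrt{\tau\Upsilon T},\qquad B(T)\le T^{o(1)}\sqrt{\Upsilon T/\tau}.$$
By Theorem 2, neither exponent can be lowered without raising the other, and further travel cannot bring the regret below order $\sqrt{\Upsilon T}$. For each $\tau$, a single policy attains this tradeoff for all $\Upsilon$ at once.

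## VI. Conclusions and Future Directions

For fixed numbers of players and arms, a silent and collision-free team has the same minimax exponents for regret plus travel as an informed central controller. This holds for abrupt changes, for slow drift and for their combination.

Our bounds match only up to the factor $e^{O((\ln T)^{4/5})}$, and the constants are too large for the algorithm to be used as stated. We leave open whether this factor can be made polylogarithmic, and what the optimal dependence on $M$ and $N$ is. Another direction is motion on a graph, where the players must also avoid each other in transit.
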